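# The Largest Duality Gap for Location Problems with Comparable Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate dual of Wanka and Krallert is studied for unconstrained multifacility location problems in a real Hausdorff locally convex space $X$. The distances are powers, with exponents in $[1,\alpha]$, of lower semicontinuous gauges. Any two of these are assumed to satisfy $\gamma(x)\le\kappa\tilde\gamma(x)$ and $\gamma(-x)\le\sigma\tilde\gamma(x)$, where $1\le\kappa\le\sigma^2$. Let $k$ be the codimension of $X^*$ in the dual of $X$ for the strong topology. Strong duality can fail, but for finite $k$ the primal value is at most $(1+(\kappa+\sigma)\sqrt k)^\alpha$ times the dual value.

Suppose that all sequentially continuous linear functionals on $X$ are continuous. Then the best factor depends on $X$ only through $k$ and is given by an extremal problem for matrices. It equals the above bound for $k\le1$, is asymptotic to it as $k\to\infty$, and is infinite for infinite $k$. In particular, it is infinite in every metrizable space which is not barrelled.

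**Keywords:** Location problems, gauges, duality gap, barrelled spaces, quasi-reflexive spaces

**AMS subject classification:** Primary 49N15, 90B85, secondary 46A08, 46B10

## 1. Introduction

This paper deals with the dual problem which Wanka and Krallert [15] assigned to control-approximation problems in Hausdorff locally convex spaces. Their gauges are Minkowski functionals of absorbent closed convex sets. Such gauges are lower semicontinuous, but outside barrelled spaces they need not be continuous. The strong duality assertion [15, Theorem 2] can then fail, as Example 1 below shows. The question arises how large a part of the primal value the dual problem still certifies.

For location problems with comparable gauges the answer involves one invariant of the space, its *defect* $k$. Constants $c_k$ will be defined by a matrix problem, and it will be proved that
$$\sup(P^*)\le\inf(P)\le c_k^{\alpha}\sup(P^*).$$
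The factor cannot be lowered in *any* Mazur space of defect $k$. With the comparability constants $\kappa,\sigma$ from (2.2),
$$c_0=1,\qquad c_1=1+\kappa+\sigma,\qquad c_k\le1+(\kappa+\sigma)\sqrt k,\qquad \lim_{k\to\infty}c_k/\sqrt k=\kappa+\sigma .$$
For instance, for sums of distances in one lower semicontinuous seminorm on the weak\* dual of the James space, the best factor is exactly $3$.

Strong duality for multifacility problems is well established in finite-dimensional spaces and in Banach spaces (cf. [8, 16]), where the defect is zero. The closest negative result appears to be that of Wachsmuth [14]. He obtains a positive gap in an incomplete normed space for a finite lower semicontinuous convex function composed with an operator of dense range. Location problems contain no such operator, and this is what makes a bound possible (Remark 2). The local dual spaces of [5] are a related qualitative notion.

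The order $\sqrt k$ is familiar from projection constants [9, 11], which are also studied by means of traces and frames (cf. [4]). A closed subspace of codimension $k$ of a Banach space has projection constant at most $1+\sqrt k$, and the largest value for hyperplanes is $2$ (cf. [10]). The constants found here are different: for one seminorm they are $3$ for $k=1$ and asymptotically $2\sqrt k$.

Three known ideas enter the lower bound: the unbiased bases of Wocjan and Beth [18], the triangular sequences of James [7], and a discrete form of Lindenstrauss' averaging of Lipschitz maps [12].

Section 2 states the two problems, and Section 3 introduces the defect. The matrix problem is treated in Section 4. Section 5 contains the upper and lower bounds for the gap, and Section 6 summarizes the results.

Throughout, $X$ is a real Hausdorff locally convex space with topological dual $X^*$ and algebraic dual $X'$. It is a *Mazur space* if every sequentially continuous linear functional on it is continuous [17]. Metrizable spaces and weak\* duals of separable Banach spaces have this property. A *gauge* is a finite, non-negative, sublinear and lower semicontinuous function. As in [15], it may vanish at non-zero points. The dual gauge is $\gamma^*(p)=\sup\{\langle p,x\rangle\mid\gamma(x)\le1\}$ for $p\in X'$. The unit vectors of $\mathbb R^N$ are denoted by $\mathbf e_i$.

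## 2. The location problem and its dual

Finitely many points $a_i\in X$ are given, and points $x_1,\dots,x_n\in X$ are sought. The primal problem is
$$\inf_{x\in X^n}S(x),\qquad S(x)=\sum_{e=1}^N\big[\gamma_e\big((Dx)_e-b_e\big)\big]^{\alpha_e}.\tag{P}$$
Each argument $(Dx)_e-b_e$ has the form $\lambda_e(x_j-a_i)$ or $\lambda_e(x_l-x_j)$ with $l<j$ and $\lambda_e>0$. Thus $D$ is a real $N\times n$ matrix, and $b_e$ is $\lambda_ea_i$ or $0$. The $\gamma_e$ are gauges, and $\alpha_e\ge1$.

Put $h_e(t)=\sup_{s>0}(st-s^{\alpha_e})$ for $t\in[0,\infty]$. The dual problem is
$$\sup_{p\in(X^*)^N,\ D^Tp=0}R(p),\qquad R(p)=-\sum_e\langle p_e,b_e\rangle-\sum_eh_e\big(\gamma_e^*(p_e)\big).\tag{P*}$$

This pair is a special case of [15]. Take there identity control operators, $l_{ij}^*=0$, $W_i=\{a_i\}$ and $K_{X_j}=X$. Let every cone constraint be the scalar inequality $-1\le0$, so that the Slater condition holds. Terms of weight zero are omitted, and $p_e$ is $\alpha_e$ times the dual variable of [15]. Weak duality [15, Theorem 1] and the choice $p=0$ give
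$$0\le\sup(P^*)\le\inf(P).\tag{2.1}$$

**Example 1.** Let $X$ consist of the real sequences $x$ for which the limits $l_i(x)=\lim_t x(3t+i)$, $i=1,2,3$, exist and have sum zero. Give $X$ the topology of coordinatewise convergence. Let $a_i(t)=2$ for $t\equiv i \pmod 3$ and $a_i(t)=-1$ otherwise. Then
$$S(x)=\sum_{i=1}^3\|x-a_i\|_\infty\ge\sum_{i=1}^3l_i(a_i-x)=6 .$$
If $p$ is feasible and $R(p)$ is finite, the $p_i$ are finitely supported sequences with $\|p_i\|_1\le1$ and $\sum p_i=0$. Hence $R(p)=-\sum_{i,t}p_i(t)(a_i(t)-\frac12)\le\frac92$.

From now on, numbers $\alpha\ge1$, $\sigma\ge1$ and $1\le\kappa\le\sigma^2$ are fixed. Problem (P) is called *admissible* if $\alpha_e\le\alpha$ and
$$\gamma_e(x)\le\kappa\gamma_f(x),\qquad\gamma_e(-x)\le\sigma\gamma_f(x)\qquad\text{for all }e,f\text{ and }x\in X.\tag{2.2}$$
The second inequality implies the first with the constant $\sigma^2$, so the condition $\kappa\le\sigma^2$ loses nothing. For $\kappa=1$ there is one gauge, of skewness at most $\sigma$. For $\kappa=\sigma=1$ there is one seminorm. The quantity to be determined is
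$$\Gamma(X)=\inf\{C\ge1\mid\inf(P)\le C\sup(P^*)\text{ for all admissible problems in }X\},$$
where $\inf\emptyset=\infty$.

## 3. Gauges and the defect of a space

Let $X^\sharp$ be the space of all $p\in X'$ with $|p|\le\nu$ for some lower semicontinuous seminorm $\nu$. It is the dual of $X$ for the strong topology $\beta(X,X^*)$. The *defect* of $X$ is
$$\delta(X)=\dim X^\sharp/X^*\in\{0,1,\dots,\infty\}.$$
Barrelled spaces have defect zero.

Two standard facts will be used.

**(F1)** For a gauge $\gamma$ and $t\ge0$, the relations $\gamma^*(p)\le t$ and $p\le t\gamma$ are equivalent. Every such $p\in X'$ is the pointwise limit of a net of functionals $q\in X^*$ with $q\le t\gamma$. Indeed, by lower semicontinuity both convex sets of functionals have the support function $t\gamma$.

**(F2)** Let $\Theta$ be a convex function with values in $\mathbb R\cup\{\infty\}$ which is finite on an absorbent subset of a vector space. A linear functional dominated by $\Theta$ on a subspace has a linear extension dominated by $\Theta$. This is the Hahn–Banach theorem for the finite sublinear function $y\mapsto\inf_{t>0}\Theta(ty)/t$.

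In a Mazur space the defect can be detected by sequences.

**Lemma 1.** *Let $X$ be a Mazur space and $k$ an integer with $1\le k\le\delta(X)$. There are a linear map $\Phi:X\to\mathbb R^k$ with components in $X^\sharp$ and linear maps $U_m:\mathbb R^k\to X$ such that $U_m\to0$ pointwise and $\Phi U_m\to I$.*

**Proof.** Choose the components of $\Phi$ linearly independent modulo $X^*$. The limits of convergent sequences $(\Phi u_m)$ with $u_m\to0$ form a subspace $V\subseteq\mathbb R^k$. It suffices to show that $V=\mathbb R^k$.

Suppose that $c\ne0$ is orthogonal to $V$. Since $c\cdot\Phi$ is discontinuous, there is a null sequence $(u_m)$ with $c\cdot\Phi u_m=1$. Its absolutely convex hull $B$ is bounded. Like every symmetric convex subset of $\mathbb R^k$, the set $\Phi(B)$ contains a subspace $E$ modulo which it is bounded.

Every sequence $(y_m)$ in $E$ is the image of a null sequence: choose $z_m\in B$ with $\Phi z_m=my_m$ and take $z_m/m$. In particular $E\subseteq V$. Now write $\Phi u_m=y_m+y_m'$ with $y_m\in E$ and $(y'_m)$ bounded. Then $(y_m')$ is the image of a null sequence too, and $c\cdot y_m'=1$. A subsequence converges to some $y'\in V$ with $c\cdot y'=1$, a contradiction. ∎

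## 4. The matrix problem

A *$k$-system* consists of positive numbers $\mu_1,\dots,\mu_N$ with sum $1$, real $N\times N$ matrices $K,L$ and a subspace $A\subseteq\mathbb R^N$ such that
$$K_{ij},L_{ij}\in[-\sigma\mu_i,\kappa\mu_i],\qquad K_{ii},L_{ii}\le\mu_i,\tag{4.1}$$
$$K(\mathbb R^N)\subseteq A,\qquad L(A)\subseteq A,\qquad\operatorname{rank}\,(K-L)|_A\le k.\tag{4.2}$$
Its *value* is $\operatorname{tr}(L|_A)$. Let $c_k$ be the supremum of the values of all $k$-systems, with $N$ arbitrary. The sequence $(c_k)$ is non-decreasing. Put $c_\infty=\infty$.

A matrix with range in $A$ has the same trace as its restriction to $A$. This will be used repeatedly.

**Theorem 1.** *For every integer $k\ge0$,*
$$1\le c_k\le1+(\kappa+\sigma)\sqrt k .$$
*The second inequality is an equality for $k=0$ and $k=1$. Moreover, $c_k/\sqrt k\to\kappa+\sigma$ as $k\to\infty$.*

**Proof.** *Step 1: The two inequalities.* The system with $N=1$, $K=L=1$ and $A=\mathbb R$ has value $1$.

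For an arbitrary system, equip $\mathbb R^N$ with the inner product $\sum x_iy_i/\mu_i$. The squared Hilbert–Schmidt norm of $L-K$ is
$$\sum_{i,j}(L_{ij}-K_{ij})^2\mu_j/\mu_i\le(\kappa+\sigma)^2 .$$
The trace of an operator of rank at most $k$ is at most $\sqrt k$ times its Hilbert–Schmidt norm. Therefore
$$\operatorname{tr}(L|_A)=\operatorname{tr}K+\operatorname{tr}\big((L-K)|_A\big)\le1+(\kappa+\sigma)\sqrt k .$$

*Step 2: A construction.* Let $r=4^j\ge64$ and $\beta=1/(\sqrt r-1)$. Suppose that there are orthogonal $k\times k$ matrices $O_1,\dots,O_r$ such that all entries of $O_s^TO_t$ are $\pm k^{-1/2}$ for $s\ne t$. Their columns are called mutually unbiased bases. It will be shown that
$$c_k\ge1+(\kappa+\sigma)(1-4\beta)\sqrt k.\tag{4.3}$$

Let $E_q$ be the $q\times q$ matrix of ones, and let $V$ be the $j$-th Kronecker power of $\frac12E_4-I$. Then $V^2=I$ and $VE_r=E_r$. All entries of $V$ have modulus $r^{-1/2}$, and its diagonal entries equal $\eta=(-\frac12)^j$. The matrices
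$$B=\frac{I+V}{1+\eta},\qquad C=\frac{I-V}{1-\eta}$$
have diagonal entries $1$ and other entries of modulus at most $\beta$. They satisfy $CB=CE_r=0$.

Put $u=(\kappa+\sigma)/2$, $v=(\kappa-\sigma)/2$, $\theta=(1-v)/u\in[-1,1]$ and $\zeta=(1-4\beta)\sqrt k$. Define
$$K_0=\zeta(B-E_r)+\theta B,\qquad L_0=K_0+2\zeta(E_r-C).$$
Both matrices have diagonal entries $\theta$. Their other entries have modulus at most $\zeta(1+3\beta)+\beta\le\sqrt k$.

For an $r\times r$ matrix $T$, let $\widehat T$ be the block matrix $(T_{st}O_s^TO_t)_{s,t}$. The map $T\mapsto\widehat T$ is linear and multiplicative. The entries of $\widehat K_0$ and $\widehat L_0$ lie in $[-1,1]$, and their diagonal entries equal $\theta$.

Let $A_0=\ker\widehat C$. The ranges of $\widehat K_0$ and $\widehat E_r$ lie in $A_0$, and $\widehat L_0=\widehat K_0+2\zeta\widehat E_r$ on $A_0$. As the Gram matrix of the $r$ bases, $\widehat E_r$ has rank $k$ and trace $rk$. Hence
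$$\operatorname{tr}(\widehat L_0|_{A_0})=rk(\theta+2\zeta).$$

Finally let $N=2rk$ and $\mu_i=1/N$, and put
$$K=\frac vN E_N+\frac uN\begin{pmatrix}\widehat K_0&-\widehat K_0\\-\widehat K_0&\widehat K_0\end{pmatrix},\qquad A=\mathbb R(1,\dots,1)\oplus\{(a,-a)\mid a\in A_0\}.$$
Define $L$ in the same way from $\widehat L_0$. Since $v-u=-\sigma$, $v+u=\kappa$ and $v+u\theta=1$, condition (4.1) holds. On the first summand of $A$ both matrices act as multiplication by $v$. On the second they act as $\frac{2u}N\widehat K_0$ and $\frac{2u}N\widehat L_0$. So (4.2) holds, and the value is $v+u(\theta+2\zeta)=1+(\kappa+\sigma)\zeta$. This is (4.3).

*Step 3: The bases.* For $k=1$ take $O_s=1$ for all $s$ and let $r\to\infty$. This gives $c_1=1+\kappa+\sigma$.

For large $k$ the construction of [18] is used. Fix $r$, and let $q=2^a12^b$ with integers $a,b\ge0$ and $3^b\ge r$. The ring $\mathcal R=\mathbb F_{2^{a+2b}}\times\mathbb F_{3^b}$ has $q$ elements, among them $z_1,\dots,z_r$ with invertible differences. Kronecker products of Hadamard matrices of orders $2$ and $12$ give a Hadamard matrix $H$ indexed by $\mathcal R$. For fixed $s$ the functions
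$$(x,y)\mapsto q^{-1/2}H_{wx}\,\mathbf 1[y=z_sx+z]\qquad(w,z\in\mathcal R)$$
form an orthonormal basis of $\mathbb R^{\mathcal R\times\mathcal R}$. Two lines with different slopes $z_s,z_t$ meet in exactly one point, so these bases are mutually unbiased. Thus (4.3) holds for $k=q^2$.

Since $\log12/\log2$ is irrational, the ratios of consecutive numbers $q$ of this form tend to $1$. By monotonicity, $\liminf c_k/\sqrt k\ge(\kappa+\sigma)(1-4\beta)$. Letting $r\to\infty$ completes the proof. ∎

**Remark 1.** If $k$ is a power of $4$, there are $k/2+1$ real mutually unbiased bases ([2], cf. [1]). For such $k\ge256$, inequality (4.3) with $r=k/4$ gives $c_k\ge1+(\kappa+\sigma)(\sqrt k-10)$.

## 5. Assertions on the duality gap

The first assertion holds in every space of finite defect.

**Theorem 2.** *If $k=\delta(X)$ is finite, then $\inf(P)\le c_k^\alpha\sup(P^*)$ for every admissible problem in $X$.*

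**Proof.** By (2.2), the set $Y=\{p\in X'\mid\gamma_e^*(p)<\infty\}$ is a subspace of $X^\sharp$ which does not depend on $e$, and
$$\gamma_f^*(p)\le\kappa\gamma_e^*(p),\qquad\gamma_f^*(-p)\le\sigma\gamma_e^*(p).\tag{5.1}$$
The subspace $F=Y\cap X^*$ has codimension at most $k$ in $Y$.

*Step 1: Multipliers for both problems.* Apply (F2) to the zero functional on $D(X^n)\subseteq X^N$ and to $\Theta(y)=\sum_e\gamma_e(y_e-b_e)^{\alpha_e}-\inf(P)$. Note that $\sup_x(\langle p_e,x\rangle-\gamma_e(x)^{\alpha_e})=h_e(\gamma_e^*(p_e))$. One obtains $p\in(X')^N$ with $D^Tp=0$ and
$$\inf(P)\le-\sum_e\langle p_e,b_e\rangle-\sum_eh_e(t_e),\qquad t_e=\gamma_e^*(p_e).\tag{5.2}$$
In particular $p_e\in Y$.

Next apply (F2) in $Y^N$ to the functional $q\mapsto-\sum_e\langle q_e,b_e\rangle$ on $\{q\in F^N\mid D^Tq=0\}$ and to $\Theta(q)=\sup(P^*)+\sum_eh_e(\gamma_e^*(q_e))$. Write the extension as $\sum_ew_e(q_e)$, and put
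$$d_e=\sup\{w_e(q)\mid q\in Y,\ \gamma_e^*(q)\le1\}.$$
Domination by $\Theta$ and the identity $\sup_{t\ge0}(td-h_e(t))=d^{\alpha_e}$ show that the $d_e$ are finite and
$$\sum_ed_e^{\alpha_e}\le\sup(P^*).\tag{5.3}$$

Let $A=\ker D^T\subseteq\mathbb R^N$. For $a\in A$ define a linear functional on $Y$ by
$$z_a(q)=\sum_fa_f\big(w_f(q)+\langle q,b_f\rangle\big).$$
It vanishes on $F$, because for $q\in F$ the tuple $(a_fq)_f$ lies in the subspace from which the extension was made. So the map $a\mapsto z_a$ has rank at most $k$.

*Step 2: A $k$-system.* If $\gamma_e^*(q)\le t_e$, then by (5.1)
$$-\sigma t_ed_f\le w_f(q)\le\kappa t_ed_f,\qquad w_e(q)\le t_ed_e.\tag{5.4}$$
Put $K^\circ_{ef}=w_f(p_e)$ and $M^\circ_{ef}=-\langle p_e,b_f\rangle$. The columns of both matrices lie in $A$, because $D^Tp=0$.

By (F1), $p_e$ is the pointwise limit of a net of functionals $q\in F$ with $\gamma_e^*(q)\le t_e$. Pass to a subnet along which every $w_f(q)$ converges, and call the limit $L^\circ_{ef}$. The entries of $K^\circ$ and $L^\circ$ obey the bounds (5.4). Taking limits in $z_a(q)=0$ shows that $L^\circ=M^\circ$ on $A$. Consequently $L^\circ(A)\subseteq A$, and
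$$\operatorname{tr}(L^\circ|_A)=-\sum_e\langle p_e,b_e\rangle,\qquad\big((K^\circ-L^\circ)a\big)_e=z_a(p_e)\quad(a\in A).$$

Choose $t_e'>t_e$ and $d_e'>d_e$, and put $T=\sum t_e'd_e'$ and $\Delta=\operatorname{diag}(d_e')$. The weights $t_e'd_e'/T$, the matrices $T^{-1}\Delta K^\circ\Delta^{-1}$ and $T^{-1}\Delta L^\circ\Delta^{-1}$, and the subspace $\Delta A$ form a $k$-system. Letting $t'\to t$ and $d'\to d$ yields
$$-\sum_e\langle p_e,b_e\rangle\le c_k\sum_et_ed_e .$$
Together with (5.2) and (5.3) this gives
$$\inf(P)\le\sum_e\big(c_kd_et_e-h_e(t_e)\big)\le\sum_e(c_kd_e)^{\alpha_e}\le c_k^\alpha\sup(P^*).\qquad∎$$

**Remark 2.** Arbitrary control operators cannot be admitted in Theorem 2. Let $\varphi\in X^\sharp\setminus X^*$, let $\nu\ge|\varphi|$ be a lower semicontinuous seminorm, and let $\varphi(a)=1$. Take as control operator the embedding of the dense hyperplane $\ker\varphi$ into $X$. Then $\nu(x-a)\ge1$ for all controls $x$, while only $p=0$ is dual feasible. This is the mechanism used in [14].

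The main result says that the factor of Theorem 2 is best possible in each single Mazur space.

**Theorem 3.** *For every Mazur space $X$, of finite or infinite defect,*
$$\Gamma(X)=c_{\delta(X)}^{\,\alpha}.$$

For the proof, a given $k$-system is first transferred to $X$.

**Lemma 2.** *Let $X$ be a Mazur space and $k$ an integer with $1\le k\le\delta(X)$. Let $(\mu,K,L,A)$ be a $k$-system and $\varepsilon>0$. There are gauges $\gamma_1,\dots,\gamma_N$ satisfying (2.2), and linear maps $P:X\to A$ and $Z,J_m:\mathbb R^N\to X$ $(m\ge1)$, such that*

*(a) $(Px)_i\le\mu_i\gamma_i(x)$ for all $i$ and $x$;*

*(b) $PZ=L$ on $A$;*

*(c) $\gamma_i(J_m\mathbf e_i)\le1+\varepsilon$ for all $i$ and $m$;*

*(d) $J_ma\to Za$ for all $a\in A$.*

**Proof.** By (4.2) there are linear maps $\Pi:\mathbb R^N\to\mathbb R^k$ and $G:\mathbb R^k\to A$ such that $H=K-L-G\Pi$ vanishes on $A$. The matrix
$$M=K-G\Pi=L+H$$
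has its range in $A$ and agrees with $L$ on $A$.

Take $\Phi$ from Lemma 1 and a lower semicontinuous seminorm $\nu$ dominating its components. By (F1), these discontinuous functionals lie in the pointwise closure of $B=\{q\in X^*\mid|q|\le\nu\}$. Hence $B$ spans an infinite-dimensional space, and $X$ is infinite-dimensional. Choose an injective linear map $Z:\mathbb R^N\to\ker\Phi$ and a continuous linear map $Q:X\to\mathbb R^N$ with $QZ=I$.

Let $\eta>0$, and let $V_1:\mathbb R^N\to X$ be zero. For $m=1,2,\dots$ choose linear maps in the following order.

1. Choose $U_m$ from the sequence of Lemma 1, later than all members chosen before, such that $\Phi U_m-I$, $QU_m$, $\Phi_lU_m$ and $\Psi_lU_m$ $(l<m)$ have norm at most $\eta$. Put $\mathcal T_m=\{Z,U_1,\dots,U_m,V_1,\dots,V_m\}$.
2. By (F1), choose $\Phi_m:X\to\mathbb R^k$ with components in $B$ and $\|(\Phi_m-\Phi)T\|\le\eta/m$ for $T\in\mathcal T_m$.
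3. Choose $\Psi_m:X\to\mathbb R^N$ with components in $B/m$ which are linearly independent modulo the components of
$$Q,\ \Phi,\ \Phi_1,\dots,\Phi_m,\ \Psi_1,\dots,\Psi_{m-1}.\tag{5.5}$$
Scale $\Psi_m$ down so that $\|\Psi_mT\|\le\eta$ for $T\in\mathcal T_m$.
4. By this independence, there is $W_m:\mathbb R^N\to X$ with $\Psi_mW_m=I$ whose range is annihilated by all maps (5.5). Put $V_{m+1}=V_m+W_m$.

Then $QV_m=0$ and $\Phi V_m=0$. For $l<m$ one has $\Phi_lV_m=\Phi_lV_l$ and $\Psi_lV_m=\Psi_lV_l+I$. So, with errors of norm at most $2\eta$, the compositions are as follows:

| | $Z$ | $U_m$ | $V_m$ |
|---|---|---|---|
| $Q$ | $I$ | $0$ | $0$ |
| $\Phi_l$ | $0$ | $I$ if $l\ge m$, else $0$ | $0$ |
| $\Psi_l$ | $0$ | $0$ | $I$ if $l<m$, else $0$ |

Define
$$F_l=MQ+G\Phi_l-\Psi_l,\qquad J_m=Z+U_m\Pi+V_mH.$$
With a constant $C_0$ depending only on $M,G,\Pi,H$, the table gives
$$\|F_lJ_m-K\|\le C_0\eta\quad(l\ge m),\qquad\|F_lJ_m-L\|\le C_0\eta\quad(l<m).\tag{5.6}$$

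On $\mathbb R^N$ put
$$g(y)=\max_j\max\Big\{\frac{y_j}{\kappa\mu_j},\frac{-y_j}{\sigma\mu_j}\Big\},\qquad g_i(y)=\max\Big\{\frac{y_i}{\mu_i},g(y)\Big\}.$$
Since $1\le\kappa\le\sigma^2$, one has $g\le g_i\le\kappa g$ and $g_i(-y)\le\sigma g(y)$. The maps $F_l$ are continuous and pointwise bounded. Hence the functions
$$\gamma_i(x)=\sup_lg_i(F_lx)$$
are gauges satisfying (2.2).

By (4.1), $g_i(K\mathbf e_i)\le1$ and $g_i(L\mathbf e_i)\le1$. Thus (5.6) gives (c) if $\eta$ is small enough. Assertion (d) holds because $H|_A=0$ and $U_m\to0$.

Finally, let $Px$ be the limit of $F_lx$ along a fixed free ultrafilter. Since $\Psi_lx\to0$, it lies in $A$. Since $\Phi_lZ\to0$, one has $PZ=M$, which gives (b). The inequality $g_i(Px)\le\gamma_i(x)$ gives (a). ∎

**Proof of Theorem 3.** The case $\delta(X)=0$ follows from Theorems 1 and 2. By the same theorems it is enough to prove $\Gamma(X)\ge\tau^\alpha$, where $\tau>0$ is the value of a $k$-system and $1\le k\le\delta(X)$. Fix $\varepsilon>0$ and apply Lemma 2. With $\chi=\max\{\kappa,\sigma\}$, properties (a), (c) and (2.2) imply
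$$\|Px\|_1\le\chi\gamma_1(x),\qquad\gamma_1(J_my)\le\chi(1+\varepsilon)\|y\|_1.\tag{5.7}$$

*Step 1: The facilities.* They are indexed by the lattice points of an ellipsoid which is much longer in the directions of $A$ than in the others. Let $\pi$ be the Euclidean projection onto $A$. Let $\psi\ge0$ be a non-zero smooth function supported in the Euclidean unit ball of $\mathbb R^N$. For a large number $r$ put
$$T_r=r^{-2}\pi+r^{-1}(I-\pi),\qquad\rho(y)=\psi(T_ry),$$
$$\Lambda=\{y\in\mathbb Z^N\mid\|T_ry\|_2\le2\},\qquad s_r=\sum_{y\in\mathbb Z^N}\rho(y).$$
If $y\in\mathbb Z^N$ and $\rho(y)>0$, then $y$ and all $y+\mathbf e_i$ belong to $\Lambda$. As Riemann sums, $s_r\det T_r$ and $|\Lambda|\det T_r$ have finite positive limits for $r\to\infty$. Hence $|\Lambda|=O(s_r)$.

To each $y\in\Lambda$ assign a variable $x_y$ and the given point $a_y=Z\pi y$.

*Step 2: The primal estimate.* The second derivatives of $\rho$ are uniformly $O(r^{-2})$. So are its first derivatives in the directions of $A$. Since $P$ maps into $A$, Taylor's formula and (5.7) give a constant $C_1>0$, independent of $r$, with
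$$\Big|\sum_i\big(\rho(y-\mathbf e_i)-\rho(y)\big)(P\xi)_i\Big|\le C_1r^{-2}\gamma_1(\xi)\qquad(y\in\Lambda,\ \xi\in X).\tag{5.8}$$

Write $x_y=a_y+\xi_y$. By (b), $\sum_i(PZ\pi\mathbf e_i)_i=\operatorname{tr}(L\pi)=\tau$. Property (a) and summation by parts yield
$$\sum_{\rho(y)>0}\sum_i\rho(y)\mu_i\gamma_i(x_{y+\mathbf e_i}-x_y)\ge\tau s_r+\sum_{y\in\Lambda}\sum_i\big(\rho(y-\mathbf e_i)-\rho(y)\big)(P\xi_y)_i .$$
By (5.8), every $x\in X^\Lambda$ therefore satisfies
$$\sum_{\rho(y)>0}\sum_i\rho(y)\mu_i\gamma_i(x_{y+\mathbf e_i}-x_y)+C_1r^{-2}\sum_{y\in\Lambda}\gamma_1(x_y-a_y)\ge\tau s_r.\tag{5.9}$$

Write the left side as $\sum_e\omega_e\ell_e(x)$, with coefficients $\omega_e>0$ and distances $\ell_e(x)$. By (5.7) there is $C_2>0$, independent of $r$ and $m$, with $\gamma_1(J_m(y-\pi y))\le C_2r$ on $\Lambda$. Put $d_e=1+\varepsilon$ for the terms of the first sum in (5.9), and $d_e=C_2r$ for those of the second. Then
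$$\Omega:=\sum_e\omega_ed_e=\big(1+\varepsilon+O(1/r)\big)s_r .$$

Consider the objective function
$$S(x)=\sum_e\omega_ed_e\big(\ell_e(x)/d_e\big)^\alpha .$$
If $\Lambda$ is numbered by decreasing coordinate sum, this is an admissible problem (P). Jensen's inequality and (5.9) give
$$\inf(P)\ge\Omega\,(\tau s_r/\Omega)^\alpha.\tag{5.10}$$

*Step 3: The dual estimate.* Replace the given points by $a_y^m=J_m\pi y$. Call the resulting objective functions $S_m$ and $R_m$. The dual feasible set does not change. For the placement $x_y=J_my$, every distance is at most the corresponding $d_e$, by (c) and the choice of $C_2$. So $S_m(x)\le\Omega$, and weak duality gives $R_m(p)\le\Omega$ for all feasible $p$.

By (d), $a_y^m\to a_y$. The functionals $p_e$ are continuous, so $R_m(p)\to R(p)$. Hence $\sup(P^*)\le\Omega$.

Comparison with (5.10) shows that $\Gamma(X)\ge(\tau s_r/\Omega)^\alpha$. Letting $r\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

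Two classes of spaces illustrate Theorem 3.

**Corollary 1.** *Let $Y$ be a separable Banach space, let $X=Y^*$ carry the weak\* topology, and let $k=\dim Y^{**}/Y$. Then $\Gamma(X)=c_k^\alpha$. In particular, $\Gamma(X)$ is finite exactly if $Y$ is quasi-reflexive, that is, if $k<\infty$. For the James space, $\Gamma(X)=(1+\kappa+\sigma)^\alpha$.*

**Proof.** The dual norm is weak\* lower semicontinuous. By Baire's theorem, every weak\* lower semicontinuous seminorm is norm continuous. So $X^\sharp=Y^{**}$, while $X^*=Y$. The James space has $k=1$ [6]. ∎

Finite products of the James space show that every positive finite defect occurs (cf. [3]).

**Corollary 2.** *For metrizable $X$, one has $\Gamma(X)=1$ if $X$ is barrelled and $\Gamma(X)=\infty$ otherwise.*

**Proof.** It must be shown that finite defect implies the continuity of every lower semicontinuous seminorm $\nu$. Let $\nu_1\le\nu_2\le\dots$ be seminorms generating the topology. The space $Y=\{p\in X'\mid\nu^*(p)<\infty\}$ is a Banach space under $\nu^*$. The subspace $F=Y\cap X^*$ is the union of the closed sets $F_j=\{p\in Y\mid|p|\le j\nu_j\}$.

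By assumption $F$ has a finite-dimensional algebraic complement in $Y$. Let $B$ be its unit ball. The closed absolutely convex sets $F_j+jB$ cover $Y$. By Baire's theorem, one of them contains a ball $\{\nu^*\le\varepsilon\}$. The elements of $F$ in this ball then lie in $F_j$. Now (F1) gives $\varepsilon\nu\le j\nu_j$. ∎

Thus in $C[0,1]$ with the $L^2$-norm, the dual value can be an arbitrarily small fraction of the primal value, even if each problem uses only one seminorm.

The last example shows that the Mazur property cannot be dropped from Theorem 3.

**Example 2.** Let $X=C[0,\omega_1]$ carry the topology of uniform convergence on the intervals $[0,\xi]$, $\xi<\omega_1$. Then $\delta(X)=1$, but $\Gamma(X)=1$.

As in Corollary 1, $X^\sharp$ is the dual for the supremum norm, namely $\ell_1([0,\omega_1])$ [13]. The space $X^*$ consists of its elements without mass at $\omega_1$. So $\delta(X)=1$.

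Let $\gamma$ be a gauge and $p=q+c\,\mathrm{ev}_{\omega_1}\le\gamma$, where $q\in X^*$ and $\mathrm{ev}$ denotes evaluation. The set
$$\Xi=\{\xi<\omega_1\mid q+c\,\mathrm{ev}_\xi\le\gamma\}$$
is closed in $[0,\omega_1)$. To see that it is unbounded, let $X_\xi$ be the norm separable space of functions which are constant on $[\xi,\omega_1]$. Start with any $\xi_0$ beyond the support of $q$. By (F1), choose successively $q_j\in X^*$ with $q_j\le\gamma$, and $\xi_j>\xi_{j-1}$ beyond the support of $q_j$. Do this so that $q_j$ is within $1/j$ of $p$ on the first $j$ members of fixed dense sequences in $X_{\xi_0},\dots,X_{\xi_{j-1}}$.

The $q_j$ are norm bounded. So they converge to $p$ on the norm closure of $\bigcup_jX_{\xi_j}$, which is $X_\xi$ for $\xi=\sup\xi_j$. For $x\in X$ and $x'(t)=x(\min\{t,\xi\})$ it follows that
$$q_j(x)=q_j(x')\to p(x')=q(x)+c\,x(\xi).$$
Hence $\xi\in\Xi$.

Now take $p_e\le t_e\gamma_e$ from (5.2). Finitely many closed unbounded subsets of $[0,\omega_1)$ have an unbounded intersection. Choose $\xi$ in all the corresponding sets $\Xi$, so large that all $a_i$ belong to $X_\xi$. Moving the mass at $\omega_1$ to $\xi$ is a linear operation. It preserves $D^Tp=0$ and the numbers $\langle p_e,b_e\rangle$, and it does not increase $\gamma_e^*(p_e)$. By (5.2), the result is a dual feasible element of value at least $\inf(P)$.

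## 6. Conclusions and summary

For the location problems (P) with gauges satisfying (2.2) and exponents at most $\alpha$, the following has been proved.

1. In a space of finite defect $k$, the dual problem of [15] determines the primal value up to the factor $c_k^\alpha\le(1+(\kappa+\sigma)\sqrt k)^\alpha$, whatever the number of facilities.
2. In every Mazur space of defect $k$, the factor $c_k^\alpha$ is best possible. It equals $(1+\kappa+\sigma)^\alpha$ for $k=1$, is asymptotic to $((\kappa+\sigma)\sqrt k)^\alpha$ as $k\to\infty$, and is infinite for infinite defect.
3. Consequently, no Mazur space has a best factor strictly between $1$ and $(1+\kappa+\sigma)^\alpha$.

The exact values of $c_k$ for $2\le k<\infty$, and the value of $\Gamma(X)$ for general spaces without the Mazur property, are not determined here.
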